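# Optimal linear discriminant analysis with data missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear discriminant analysis (LDA) when both training and test inputs are partially observed. For a known covariance matrix and coordinates missing independently and completely at random (MCAR), Reyero Lobo, Ayme, Boyer and Scornet bound the excess risk of pattern-by-pattern LDA by $\sqrt{\kappa d/n}$, plus a term that grows with the class means. Here $\kappa$ is a condition number. We prove the bound $C\sqrt{d/n}$, with $C$ universal, for all covariance matrices, all means and every unknown Missing At Random (MAR) mechanism. No positivity condition is needed. This rate is minimax optimal, even in the original MCAR model. A polynomial-time classifier attains it up to an iterated logarithm. Under MCAR, a closed-form classifier attains it, and has the rate $d/n$ for separated classes. When the covariance is also unknown, the minimax rate under MAR becomes $d/\sqrt n$, up to logarithmic factors.

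## 1 Introduction

A classifier trained on incomplete records usually has to predict from incomplete records too. Which entries are recorded often depends on the data, as when a medical test is ordered because of an earlier result. In the terminology of Rubin (1976), such data are Missing At Random (MAR). This case lies between data Missing Completely At Random (MCAR) and data Missing Not At Random (MNAR).

**Estimation** Chérief-Abdellatif and Näf (2026) obtain posterior contraction rates under non-monotone MAR. Zou et al. (2026) obtain rates for maximum likelihood under a positivity condition. Ma et al. (2024) and Caramanis et al. (2026) study mean estimation when an MCAR mechanism is contaminated. In our setting some coordinates may never be observed, so the complete-data distribution need not be identifiable.

**Regression** Ayme et al. (2022) analyze pattern-by-pattern (P-b-P) linear predictors. Coefficient estimation with missing covariates is studied by Risebrow and Berrett (2026) for linear models and by Ray Choudhury et al. (2026) for logistic models.

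**Classification** Cai and Zhang (2019) give minimax rates for sparse LDA with MCAR training data, complete test inputs and a well-conditioned covariance. Sell et al. (2024) treat nonparametric classification. The closest work is Reyero Lobo et al. (2025). They assume that the covariance $\Sigma$ is known and that coordinates are missing independently, completely at random, with probability $\eta$. Their Theorem 5.6 bounds the excess risk of P-b-P LDA by

$$\frac{2}{\sqrt{2\pi}}\left(\Big(\frac{1+\eta}{2}\Big)^n\frac{\|\mu\|_\infty^2\,d(1-\eta)}{\lambda_{\min}(\Sigma)}+\frac{4\kappa d}{n}\right)^{1/2},\qquad \kappa=\frac{\max_j\Sigma_{jj}}{\lambda_{\min}(\Sigma)}.\tag{1}$$

We know of no later improvement of (1).

**Contributions** We replace (1) by $C\sqrt{d/n}$ and prove it for every MAR mechanism (Theorem 3.2), with a matching lower bound (Theorem 3.3). We do not know how to compute this classifier efficiently, so we also give a polynomial-time one that loses a factor $\log^* n$ (Theorem 3.4). Under MCAR, least squares loses nothing and achieves fast rates (Theorem 3.5). The estimator behind (1), by contrast, cannot be freed from $\kappa$ (Proposition 3.6). Finally, we determine the cost of an unknown covariance under MAR, up to logarithms (Theorem 3.8). Proofs are in the appendices.

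## 2 Preliminaries on classification with missing values

**Supervised learning** The input is $X\in\mathbb R^d$ and the label is $Y\in\{-1,1\}$. The pattern $M\in\{0,1\}^d$ has $M_j=1$ when $X_j$ is missing, and $\mathrm{obs}(m)=\{j:m_j=0\}$. The training sample $O_1,\dots,O_n$ consists of independent copies of $O=(Y,M,X_{\mathrm{obs}(M)})$. The risk and excess risk of a classifier $h$ are

$$\mathcal R_{\rm mis}(h)=\mathbb P\big(Y\ne h(X_{\mathrm{obs}(M)},M)\big),\qquad \mathcal E(h)=\mathcal R_{\rm mis}(h)-\inf_{h'}\mathcal R_{\rm mis}(h').$$

For a trained classifier $\widehat h$, these are conditional on the sample. Thus (1) is a bound on $\mathbb E\,\mathcal E(\widehat h)$.

**Missing data in learning** We use the following assumptions.

**Assumption 1 (Balanced LDA).** $Y$ is uniform on $\{-1,1\}$ and $X\mid Y=y\sim\mathcal N(\mu_y,\Sigma)$, with $\Sigma$ positive definite.

**Assumption 2 (MAR).** There are measurable functions $g_m$ such that $\mathbb P(M=m\mid X,Y)=g_m(X_{\mathrm{obs}(m)})$ for all $m$.

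**Assumption 3 (MCAR).** $M$ is independent of $(X,Y)$.

**Assumption 4 (Bernoulli MCAR).** Assumption 3 holds and $M_1,\dots,M_d$ are independent Bernoulli$(\eta)$ variables.

Assumption 4 implies Assumption 3, which implies Assumption 2. The functions $g_m$ are unknown to the learner and may vanish anywhere.

## 3 Linear Discriminant Analysis with missing data

### 3.1 Bayes optimality

Put $D=2d$ and $\mu=(\mu_1,\mu_{-1})\in\mathbb R^D$. Under Assumptions 1 and 2, integrating out the missing coordinates shows that $O$ has density

$$p_\mu(y,m,x)=\tfrac12\,g_m(x)\,\varphi\big(x;\mu_{y,\mathrm{obs}(m)},\Sigma_{\mathrm{obs}(m)}\big).\tag{2}$$

Here $\varphi$ is the Gaussian density, equal to $1$ if nothing is observed. The factor $g_m$ cancels in the ratio of the two class densities. This is Rubin's ignorability, and it gives the following statement.

**Proposition 3.1 (P-b-P Bayes classifier under MAR).** *For $\nu=(\nu_1,\nu_{-1})\in\mathbb R^D$, let*

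$$h_\nu(x,m)=\mathrm{sign}\Big((\nu_1-\nu_{-1})_{\mathrm{obs}(m)}^\top\Sigma_{\mathrm{obs}(m)}^{-1}\big(x-\tfrac12(\nu_1+\nu_{-1})_{\mathrm{obs}(m)}\big)\Big),$$

*with $\mathrm{sign}(0)=1$. Under Assumptions 1 and 2, $h_\mu$ is a Bayes classifier.*

Example 5.2 of Reyero Lobo et al. (2025) shows that, under MAR, the observed inputs need not be Gaussian given the class and the pattern. This complicates learning, but it does not affect the optimality of P-b-P LDA.

### 3.2 Finite-sample bounds

Until Section 3.4, $\Sigma$ is known. For $o=(y,m,x)$, define a vector $z(o)$, a linear map $A(o)$, a matrix $Q(o)$ and a loss by

$$z(o)=\Sigma_{\mathrm{obs}(m)}^{-1/2}x,\qquad A(o)\nu=\Sigma_{\mathrm{obs}(m)}^{-1/2}\nu_{y,\mathrm{obs}(m)},\qquad Q=A^\top A,\qquad L_\nu=\|z-A\nu\|^2.$$

Set

$$T(\nu,\nu')=\sum_{i=1}^n\tanh\Big(\frac{L_\nu(O_i)-L_{\nu'}(O_i)}{8}\Big),\qquad \Upsilon(\nu)=\sup_{\nu'\in\mathbb Q^D}T(\nu,\nu').\tag{3}$$

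Let $\widehat\mu$ be the first point, in a fixed enumeration of $\mathbb Q^D$, with $\Upsilon(\widehat\mu)\le\inf_{\mathbb Q^D}\Upsilon+1$. This is a $\rho$-estimator (Baraud et al., 2017; Baraud and Birgé, 2018). Its definition does not involve the mechanism.

**Theorem 3.2 (Bound on P-b-P LDA under MAR).** *There is a universal constant $C$ such that, under Assumptions 1 and 2, for all $n,d\ge1$,*

$$\mathbb E\,\mathcal E(h_{\widehat\mu})\le C\sqrt{\frac dn}.$$

*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal E(h_{\widehat\mu})\le C\sqrt{\frac{d+\log(1/\delta)}{n}}.$$

The bound does not depend on $\Sigma$, $\mu$ or the mechanism. It cannot be improved, even in the model of (1).

**Theorem 3.3 (Lower bound).** *Suppose Assumptions 1 and 4 hold with $(1-\eta)d\ge1$. For every $\Sigma$ and every learning rule $\widehat h$,*

$$\sup_\mu\mathbb E\,\mathcal E(\widehat h)\ge\frac1{50}\Big(1\wedge\sqrt{\frac{(1-\eta)d}{n}}\Big).$$

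*If $\Sigma$ is diagonal, the factor $1-\eta$ can be removed.*

Hence the minimax rate is $1\wedge\sqrt{d/n}$. An unknown MAR mechanism costs at most a constant factor relative to the minimax excess risk with complete data.

*Remark (Related work on $\rho$-estimation).* The general Vapnik–Chervonenkis bounds for $\rho$-estimators carry an extra factor $\log(n/d)$ in squared Hellinger distance. Nor can (2) be treated as a regression model with independent noise: under MAR, the residual $z-A\mu$ need not be centered or Gaussian given the design $A$. Our proof replaces independence by a likelihood identity (Lemma A.2), and removes the logarithm with a deterministic lemma on quadratic forms (Lemma A.3).

The criterion (3) is not convex, so we now give a computable alternative. For positive semi-definite matrices $Q$ and $S$, let

$$\tau(Q,S)=\lim_{\gamma\downarrow0}\mathrm{tr}\big(Q(S+\gamma I)^{-1}\big).$$

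This equals $\mathrm{tr}(QS^+)$ if $\ker S\subset\ker Q$, and $+\infty$ otherwise. Let $\log^*n$ be the number of times the logarithm must be applied to $n$ to reach a value at most $1$. Put

$$r=2+\log^*n,\qquad N=\lfloor n/r\rfloor,\qquad t_1=n,\qquad t_{k+1}=7r+\log t_k.$$

If $N=0$, output a constant classifier. Otherwise, take $r$ disjoint blocks of $N$ observations and proceed as follows.

1. On block 1, let $\mu^1$ be the minimum-norm minimizer of $\sum_iL_\nu(O_i)$, and let $S_1=\sum_iQ(O_i)$.
2. For $k=1,\dots,r-1$, keep the observations of block $k+1$ with $\tau(Q(O_i),S_k)\le1$. Starting from the prior $\pi_k=\mathcal N(\mu^k,t_kS_k^+)$, apply Bayes' rule to the kept observations one at a time, with likelihoods $e^{-L_\nu(O_i)/2}$. Let $\mu^{k+1}$ be the final posterior mean, and let $S_{k+1}=S_k/t_k+\sum_{\rm kept}Q(O_i)$.
3. For each index $i$ of the last block, let $\bar p_i$ be the mixture of the densities $p_\nu$ under the posterior held just before $O_i$ is processed. Let $\bar p$ be the average of these $N$ densities, and let $\bar h$ be its Bayes classifier.

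All posteriors are Gaussian and $g_m$ cancels again. So $\bar h$ compares two explicit averages of $N$ Gaussian densities, which takes a number of operations polynomial in $n$ and $d$.

**Theorem 3.4 (Polynomial-time bound under MAR).** *Under Assumptions 1 and 2,*

$$\mathbb E\,\mathcal E(\bar h)\le C\,(2+\log^*n)\sqrt{d/n}.$$

### 3.3 Closed form and fast rates in MCAR settings

Let $\widetilde\mu$ be the generalized least squares estimator

$$\widetilde\mu=\Big(\sum_{i=1}^nQ(O_i)\Big)^+\sum_{i=1}^nA(O_i)^\top z(O_i).$$

Let $\Delta_m=\|\Sigma_{\mathrm{obs}(m)}^{-1/2}(\mu_1-\mu_{-1})_{\mathrm{obs}(m)}\|$ be the separation of the classes on pattern $m$.

**Theorem 3.5 (Least squares P-b-P LDA).** *Under Assumptions 1 and 3, for all $n\ge0$,*

$$\mathbb E\,\mathcal E(h_{\widetilde\mu})\le\sqrt{\frac{8d}{n+1}}.$$

*Moreover, for every $s\in(0,1]$,*

$$\mathbb E\,\mathcal E(h_{\widetilde\mu})\le\frac{16\,d}{s(n+1)}+\sqrt{\frac{8d\;\mathbb P(0<\Delta_M<s)}{n+1}}.$$

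Corollary 5.7 of Reyero Lobo et al. (2025) assumes that all $|\mu_{1,j}-\mu_{-1,j}|$ equal $\mathrm{SNR}\cdot\sqrt{\lambda_{\max}(\Sigma)}$. Then $\Delta_m\ge\mathrm{SNR}$ whenever a coordinate is observed. Their learning error of order $\sqrt{\kappa d/n}$ therefore improves to $16d/((1\wedge\mathrm{SNR})\,n)$.

The bound (1) concerns the estimator $\mu^{\rm cw}$ that averages the observed values of each coordinate in each class, with $0/0=0$. A change of estimator is necessary to remove $\kappa$.

**Proposition 3.6 (Coordinate-wise means are not uniformly consistent).** *Under Assumptions 1 and 4 with $d=2$ and $\eta=1/2$, we have $\sup_{\mu,\Sigma}\mathbb E\,\mathcal E(h_{\mu^{\rm cw}})\ge1/25$ for every $n\ge1$.*

Theorem 3.5 also sharpens the MNAR bound of the same paper. Its Theorem 5.10 has terms $p_m\wedge\sqrt{d/n}$, where $p_m=\mathbb P(M=m)$, multiplied by factors that grow with the means.

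**Corollary 3.7 (MNAR P-b-P LDA).** *Suppose that, given $M=m$, the pair $(X_{\mathrm{obs}(m)},Y)$ follows a balanced LDA model with its own means and a known covariance $\Sigma_m$. Least squares applied separately to each pattern has expected excess risk at most*

$$\sum_m p_m\wedge\sqrt{\frac{8\,|\mathrm{obs}(m)|\,p_m}{n+1}}.$$

### 3.4 Extension to an unknown covariance

**Theorem 3.8 (Unknown $\Sigma$ under MAR).** *There are universal constants $c,C>0$ such that the following holds for $n\ge2$.*

*(i) There is a P-b-P LDA rule $\widehat h$, using neither $\Sigma$ nor the mechanism, such that $\mathbb E\,\mathcal E(\widehat h)\le Cd\sqrt{(\log n)/n}$ under Assumptions 1 and 2.*

*(ii) If $d\ge C\log^2n$, there are class means and a MAR mechanism such that every rule, even one that knows both, satisfies $\sup_\Sigma\mathbb E\,\mathcal E(\widehat h)\ge c\,(1\wedge d/\sqrt n)$.*

For $d<C\log^2n$, Theorem 3.3 gives the rate of (ii) up to a factor $\log n$. So the minimax rate is $1\wedge d/\sqrt n$ up to logarithms, for all $d$.

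Part (i) is a fairly direct use of $\rho$-estimation. Part (ii) exploits the freedom that MAR allows. The mechanism keeps revealing coordinates until the test point lies close to the decision boundary, where small errors in $\Sigma$ change the prediction.

## 4 Conclusion

With a known covariance, P-b-P LDA can be learned at the optimal rate $\sqrt{d/n}$ under every MAR mechanism, regardless of conditioning. With an unknown covariance, the sample size needed in the worst case grows from $d$ to about $d^2$. Two gaps remain: the factor $\log^*n$ for polynomial-time methods under MAR, and the logarithmic factors in Theorem 3.8.

---

**Notations.** The letters $c,C$ denote positive universal constants that may change from line to line. We write $[n]=\{1,\dots,n\}$, $\|v\|_S^2=v^\top Sv$ and $\mathsf H^2(p,p')=1-\int\sqrt{pp'}$. The standard Gaussian distribution function is $\Phi$. We put $\varepsilon=z-A\mu$. The vector $\varepsilon(O)$ is the image of $\Sigma^{-1/2}(X-\mu_Y)$ under a matrix with orthonormal rows. Hence, for every mechanism,

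$$\mathbb E\|\varepsilon(O)\|^2\le\mathbb E\|\Sigma^{-1/2}(X-\mu_Y)\|^2=d.\tag{4}$$

Standard tools are collected in Appendix D.

## A (LDA + MAR) Proofs of Section 3.2

### A.1 Preliminary

The first lemma combines the basic inequality for $\rho$-estimators with the offset symmetrization of Liang et al. (2015). Throughout, $b=1/400$ and $\sigma_1,\dots,\sigma_n$ are independent random signs.

**Lemma A.1.** *Let $(f_a,u_a)$ be a countable family of pairs of functions, and let $H_a\ge0$ be numbers such that*

$$f_a^2\le u_a\le1,\qquad \mathbb Ef_a(O)\le-H_a^2/2,\qquad \mathbb Eu_a(O)\le50H_a^2.$$

*Put $F_a=f_a+bu_a$ and*

$$Z=\sup_a\Big\{\sum_if_a(O_i)+\frac n4H_a^2\Big\},\qquad W=\sup_a\sum_i\big(\sigma_iF_a(O_i)-bu_a(O_i)\big).$$

*Then $\mathbb E\psi(Z)\le\mathbb E\psi(2W)$ for every nonnegative, convex, nondecreasing $\psi$. Moreover, $nH_{\widehat a}^2\le8Z+4$ whenever*

$$-\sum_if_{\widehat a}(O_i)\le\sup_a\sum_if_a(O_i)+1.\tag{5}$$

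*Proof.* The moment conditions give

$$\begin{aligned}Z&\le\sup_a\Big\{\sum_i(f_a(O_i)-\mathbb Ef_a)-2bn\,\mathbb Eu_a\Big\}\\&=\sup_a\sum_i\Big(F_a(O_i)-\mathbb EF_a-bu_a(O_i)-b\,\mathbb Eu_a\Big).\end{aligned}$$

By Jensen's inequality, replacing the expectations by values at an independent sample $(O_i')$ can only increase the mean of $\psi$ of the right side. Exchanging $O_i$ and $O_i'$ changes the sign of $F_a(O_i)-F_a(O_i')$ and preserves $u_a(O_i)+u_a(O_i')$. We may therefore insert the signs $\sigma_i$. The resulting supremum is at most a sum of two variables distributed as $W$, and convexity gives the first claim.

The left side of (5) is at least $nH_{\widehat a}^2/4-Z$, and the right side is at most $Z+1$. This gives the second claim. ∎

### A.2 Lemmas for Theorem 3.2

For $v\in\mathbb R^D$, define the following functions of an observation:

$$\ell_v=\log\frac{p_{\mu+v}}{p_\mu}=\langle Av,\varepsilon\rangle-\tfrac12\|Av\|^2,\qquad q_v=\|Av\|^2+\langle Av,\varepsilon\rangle^2,$$

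$$f_v=\tanh(\ell_v/4),\qquad u_v=1\wedge q_v.$$

Let $H_v=\mathsf H(p_\mu,p_{\mu+v})$. Since $\sum_mg_m(x_{\mathrm{obs}(m)})=1$ for almost every $x$, each $p_\nu$ is a probability density. Therefore

$$\mathbb E\,e^{\ell_v(O)}=1\quad\text{for all }v.\tag{6}$$

**Lemma A.2.** *The triples $(f_v,u_v,H_v)$ satisfy the three inequalities assumed in Lemma A.1.*

*Proof.* If $q_v\le1$, then $|f_v|\le(\sqrt{q_v}+q_v/2)/4\le\sqrt{q_v}$. Since also $|f_v|\le1$, we get $f_v^2\le u_v$.

Let $\rho=e^{\ell_v/2}$. Then $\mathbb E\rho=1-H_v^2$ and $\mathbb E(\rho-1)^2=2H_v^2$. Since $f_v=(\rho-1)/(\rho+1)\le(\rho-1)/2$, we get $\mathbb Ef_v\le-H_v^2/2$.

Let $\alpha=\|Av\|$. We have $e^{\ell_{v/2}}=\rho\,e^{\alpha^2/8}$, so (6) at $v/2$ gives

$$H_v^2=\mathbb E\big[\rho\,(e^{\alpha^2/8}-1)\big]\ge\frac{e^{-1/2}}8\,\mathbb E\big[\alpha^2\mathbf 1_{|\ell_v|\le1}\big].$$

Also $|\rho-1|\ge(1-e^{-1/2})(1\wedge|\ell_v|)$, so $\mathbb E[1\wedge\ell_v^2]\le13H_v^2$. Finally,

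$$u_v\le2(1\wedge\ell_v^2)+\tfrac32\alpha^2\mathbf 1_{|\ell_v|\le1}.$$

This is clear if $|\ell_v|>1$ or $\alpha>1$. Otherwise it follows from $q_v=\alpha^2+(\ell_v+\alpha^2/2)^2$. Thus $\mathbb Eu_v\le(26+12\sqrt e)H_v^2\le50H_v^2$. ∎

The next lemma is the main geometric step. A vector $v$ with $\sum_i1\wedge q_i(v)\le R$ has at most $R$ exceptional indices, where $q_i(v)>1$. These indices depend on $v$. The lemma finds a common exceptional set, at a cost that does not depend on $n$. Its proof combines the subsampled leverage scores of Cohen et al. (2015) with counting by random sampling, in the spirit of Clarkson and Shor (1989).

**Lemma A.3.** *Let $q_i(v)=v^\top G_iv$, $i\in[n]$, be positive semi-definite forms on $\mathbb R^D$. Let $R\ge2D$, and let $U$ be a nonempty finite subset of*

$$V_R=\Big\{v:\sum_i1\wedge q_i(v)\le R\Big\}.$$

*Then there are $U'\subset U$ and $J\subset[n]$ such that*

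$$|U'|\ge200^{-D}|U|,\qquad |J|\le13R,\qquad \sum_{i\notin J}q_i(v)\le4R\quad\text{for all }v\in U'.$$

*Proof.* Choose $\gamma>0$ with $\gamma\|v\|^2\le D$ on $U$. Let $\mathcal I\subset[n]$ contain each index independently with probability $p=D/R\le1/2$. Put

$$S_{\mathcal I}=\gamma I+\sum_{i\in\mathcal I}G_i,\qquad \tau_i=\mathrm{tr}(G_iS_{\mathcal I}^{-1}).$$

*Step 1: a common ellipsoid.* Fix $v\in U$ and let $J_v=\{i:q_i(v)>1\}$, so that $|J_v|\le R$. The event $\mathcal I\cap J_v=\emptyset$ has probability at least $(1-p)^R\ge4^{-D}$. Write $\mathbb E'$ for expectation given this event. Then

$$\mathbb E'\|v\|^2_{S_{\mathcal I}}\le D+pR=2D.$$

By Lemma D.2, $1\wedge\tau_i\le2\,\mathrm{tr}(G_iS_{\mathcal I\cup\{i\}}^{-1})$. The right side is independent of whether $i\in\mathcal I$. Therefore

$$\mathbb E'\sum_{i\in[n]}1\wedge\tau_i\le|J_v|+\frac2p\,\mathbb E'\sum_{i\in\mathcal I}\mathrm{tr}(G_iS_{\mathcal I}^{-1})\le R+\frac{2D}p=3R.$$

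By Markov's inequality, with unconditional probability at least $4^{-D}/2$,

$$\|v\|^2_{S_{\mathcal I}}\le8D\qquad\text{and}\qquad\sum_i1\wedge\tau_i\le12R.\tag{7}$$

By averaging over $v$, some fixed $\mathcal I$ satisfies (7) for all $v$ in a set $U_1\subset U$ with $|U_1|\ge4^{-D}|U|/2$.

*Step 2: a common center.* Let $S=S_{\mathcal I}$, $J_1=\{i:\tau_i>1\}$ and $B=\sum_{i\notin J_1}G_i$. By (7), $|J_1|\le12R$ and $\mathrm{tr}(BS^{-1})\le12R$. Put $K=S/D+B/R$. The arithmetic–geometric mean inequality gives $\det K\le13^D\det(S/D)$.

Take a maximal subset of $U_1$ whose pairwise $\|\cdot\|_K$-distances exceed $1$. The $K$-balls of radius $1/2$ around its points are disjoint. They lie in $\{\|\cdot\|_{S/D}\le\sqrt8+1/2\}$. Comparing volumes, the subset has at most $(2\sqrt8+1)^D13^{D/2}\le25^D$ points.

So there are $v_0\in U_1$ and $U'\subset U_1$ with $|U'|\ge25^{-D}|U_1|\ge200^{-D}|U|$ and $\|v-v_0\|_B^2\le R$ on $U'$. Take $J=J_1\cup J_{v_0}$. For $v\in U'$,

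$$\sum_{i\notin J}q_i(v)\le2\sum_{i\notin J_{v_0}}q_i(v_0)+2\|v-v_0\|_B^2\le4R.\qquad∎$$

Now fix the sample, take $q_i(v)=q_v(O_i)$, and put $\mathbf F(v)=(F_v(O_i))_{i\in[n]}$.

**Lemma A.4.** *For $R\ge2D$ and $s\in(0,4]$, the set $\mathbf F(V_R)$ is covered by $(CR/(Ds^4))^D$ Euclidean balls of radius $s\sqrt R$.*

*Proof.* Let $k=\lceil108/s^2\rceil$. Let $U\subset V_R$ be a finite set whose images are at pairwise distances greater than $s\sqrt R$. It suffices to bound $|U|$. Take $U'$ and $J$ from Lemma A.3. We partition $U'$ in two ways.

*Indices in $J$.* The positions of $f_v(O_i)$ and $u_v(O_i)$ on a grid of mesh $1/k$ are determined by the signs of at most $3k$ quadratic polynomials in $v$. Over all $i\in J$ this makes at most $39kR$ polynomials. By Lemma D.3, their signs split $U'$ into at most $(CkR/D)^D$ cells. For $v,v'$ in one cell,

$$\sum_{i\in J}|F_v(O_i)-F_{v'}(O_i)|^2\le13R\,(2/k)^2\le52R/k.$$

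*Indices outside $J$.* For the seminorm $(\sum_{i\notin J}q_i)^{1/2}$, the set $U'$ lies in the ball of radius $2\sqrt R$. By the volume bound, it splits into at most $(5k)^D$ cells of diameter at most $2\sqrt R/k$.

For $v,v'$ in one such cell, put $x_i=q_i(v-v')^{1/2}$ and $y_i=q_i(v+v')^{1/2}$. At $O_i$ we have $|\ell_v-\ell_{v'}|\le x_i+x_iy_i/2$ and $|q_v-q_{v'}|\le x_iy_i$. Hence

$$|F_v(O_i)-F_{v'}(O_i)|^2\le\big(3\wedge(x_i+x_iy_i)\big)^2\le2x_i^2+6x_iy_i.$$

We have $\sum_{i\notin J}x_i^2\le4R/k^2$ and $\sum_{i\notin J}y_i^2\le16R$. By Cauchy–Schwarz, the sum of the last display over $i\notin J$ is at most $56R/k$.

Two points sharing both cells thus have images at squared distance at most $108R/k\le s^2R$, so they coincide. Hence $|U|\le200^D(CkR/D)^D(5k)^D$. ∎

### A.3 Proof of Theorem 3.2

Apply Lemma A.1 to the family indexed by $v\in\mathbb Q^D-\mu$.

The function $T$ is continuous. Since $\tanh$ is Lipschitz, $T$ is continuous in its first argument uniformly in the second, so $\Upsilon$ is also continuous. Therefore

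$$T(\widehat\mu,\mu)\le\Upsilon(\widehat\mu)\le\Upsilon(\mu)+1.$$

Since $T(\mu,\mu+v)=\sum_if_v(O_i)=-T(\mu+v,\mu)$, this is (5). We obtain

$$n\,\mathsf H^2(p_\mu,p_{\widehat\mu})\le8Z+4.\tag{8}$$

We now bound $W$ conditionally on the sample. We have $\mathbf F(0)=0$ and $\|\mathbf F(v)\|\le2\sqrt R$ on $V_R$. By Lemmas A.4 and D.4, for $R\ge2D$, with probability at least $1-2e^{-x^2}$,

$$\sup_{v\in V_R}\sum_i\sigma_iF_v(O_i)\le C\Big(\sqrt{RD\log(eR/D)}+x\sqrt R\Big).$$

So there are universal $C_1$ and $c_1$ such that, for $R\ge C_1D$, this supremum is at most $bR/2$ with probability at least $1-2e^{-c_1R}$. Enlarge $C_1$ so that $c_1C_1\ge1$.

Let $t\ge C_1D$, and use this bound for all $R=2^jt$, $j\ge0$. The total failure probability is at most $4e^{-c_1t}$. Outside the failure event, the expression defining $W$ is at most $bt/2$ on $V_t$. On $V_{2^jt}\setminus V_{2^{j-1}t}$ it is at most $0$, because there $b\sum_iu_v(O_i)>b2^{j-1}t$. Thus

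$$\mathbb P(W>t)\le4e^{-c_1t}\qquad\text{for all }t\ge C_1D.$$

Integrating and using Lemma A.1 gives $\mathbb Ee^{c_1Z/4}\le\mathbb Ee^{c_1W/2}\le e^{CD}$. Hence $\mathbb EZ\le CD$, and $Z\le C(D+\log(1/\delta))$ with probability at least $1-\delta$. Inequality (8) and Lemma D.1 give both claims. ∎

### A.4 Proof of Theorem 3.3

Define $B_m\theta=\Sigma_{\mathrm{obs}(m)}^{-1/2}(\Sigma^{1/2}\theta)_{\mathrm{obs}(m)}$. The rows of $B_m$ are orthonormal. Let $\lambda$ be the largest eigenvalue of $\mathbb E[B_M^\top B_M]$. Then $\lambda\le1$, and $\lambda=1-\eta$ if $\Sigma$ is diagonal. Put

$$\bar k=(1-\eta)d,\qquad s=\tfrac14\big(\bar k\vee n\lambda\big)^{-1/2},\qquad t=s\sqrt{\bar k}\le\tfrac14.$$

Take $\mu_{\pm1}=\pm\Sigma^{1/2}\theta$ with the prior $\theta\sim\mathcal N(0,s^2I_d)$.

The posterior is $\mathcal N(\bar\theta,\Gamma)$, where $\Gamma=(s^{-2}I+S)^{-1}$ and $S$ is the sum of $B_m^\top B_m$ over the training patterns. Since $\Gamma\succeq s^2I-s^4S$,

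$$\mathbb E\,\bar\theta\bar\theta^\top=s^2I-\mathbb E\Gamma\preceq s^4n\lambda I.$$

For an independent test pattern $M$, this gives $\mathbb E\|B_M\bar\theta\|\le s^2\sqrt{n\lambda\bar k}\le t/4$.

Given the sample, $M=m$ and $Y$, the whitened test input has law $\mathcal N(YB_m\bar\theta,\,I+B_m\Gamma B_m^\top)$. So on pattern $m$ every rule errs with probability at least $\Phi(-\|B_m\bar\theta\|)$. The Bayes classifier errs with probability $\Phi(-\|B_m\theta\|)$. For $x\ge0$ we have $x-x^3/6\le\sqrt{2\pi}\,(\Phi(x)-\frac12)\le x$. The prior average of the excess risk is therefore at least

$$\frac1{\sqrt{2\pi}}\Big(\mathbb E\|B_M\theta\|-\frac16\mathbb E\|B_M\theta\|^3-\frac t4\Big).$$

Given $M$, the variable $\Xi=\|B_M\theta\|^2/s^2$ is chi-squared with $|\mathrm{obs}(M)|$ degrees of freedom. Thus $\mathbb E\Xi=\bar k$ and $\mathbb E\Xi^2\le\bar k^2+3\bar k\le4\bar k^2$. Hölder's inequality gives $\mathbb E\Xi^{1/2}\ge\sqrt{\bar k}/2$ and $\mathbb E\Xi^{3/2}\le2\bar k^{3/2}$. The last display is then at least

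$$\frac{t/4-t^3/3}{\sqrt{2\pi}}\ge\frac{11\,t}{48\sqrt{2\pi}}\ge\frac1{50}\Big(1\wedge\sqrt{\frac{\bar k}{n\lambda}}\Big).\qquad∎$$

### A.5 Proof of Theorem 3.4

We use the method of mixtures (see Abbasi-Yadkori et al., 2011) and the averaging of Bayes predictive densities (see Yang and Barron, 1999). If $N=0$ the bound is trivial, so assume $N\ge1$. For an independent observation $O$, put

$$\chi_k=\mathbb E\big[1\wedge\tau(Q(O),S_k)\big],\qquad \Psi_k=\mathbb E\|\mu^k-\mu\|_{S_k}^2.$$

*Step 1: few observations are discarded.* Lemma D.2 gives $\chi_1\le2D/N$. A new observation fails the test $\tau(Q(O),S_k)\le1$ with probability at most $\chi_k$. Apply Lemma D.2, given the first $k$ blocks, to the matrices $Q(O_i)\mathbf 1_{\rm kept}$ of block $k+1$. Since $\tau$ decreases in its second argument, we get $\chi_{k+1}\le\chi_k+2D/N$. Hence $N\chi_k\le2rD$ for all $k\le r$.

*Step 2: $\Psi_k\le t_kD$.* Least squares projects the stacked residuals $\varepsilon(O_i)$ orthogonally, so (4) gives $\Psi_1\le Nd\le t_1D$. For block $k+1$, let

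$$\Lambda_k=\int\exp\Big(\sum_{\rm kept}\ell_{\nu-\mu}(O_i)\Big)\pi_k(d\nu),\qquad K_k=t_k\sum_{\rm kept}(S_k^+)^{1/2}Q(O_i)(S_k^+)^{1/2}.$$

Every kept observation has $\ker S_k\subset\ker A(O_i)$. We may therefore work on the range of $S_k$, where completing the square gives

$$2\log\Lambda_k=\|\mu^{k+1}-\mu\|^2_{S_{k+1}}-\frac1{t_k}\|\mu^k-\mu\|_{S_k}^2-\log\det(I+K_k).\tag{9}$$

We have $\mathbb E\,\mathrm{tr}K_k\le t_kN\chi_k\le2rt_kD$. By concavity, $\mathbb E\log\det(I+K_k)\le D\log(1+2rt_k)$.

Let $\delta_k$ be the probability of discarding an observation, given the first $k$ blocks. By (6), the conditional mean of $\exp(\mathbf 1_{\rm kept}\ell_v(O_i))$ is at most $1+\delta_k$. So the conditional mean of $\Lambda_k$ is at most $e^{N\delta_k}$, and Jensen's inequality gives $\mathbb E\log\Lambda_k\le N\chi_k\le2rD$.

If $\Psi_k\le t_kD$, then (9) yields

$$\Psi_{k+1}\le D\big(1+\log(1+2rt_k)+4r\big)\le D(7r+\log t_k)=t_{k+1}D.$$

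*Step 3: $t_{r-1}\le11r$.* Let $a_1=n$ and $a_{k+1}=\log(1\vee a_k)$. Since $\log(10r+a_k)\le3r+a_{k+1}$, induction gives $t_k\le10r+a_k$. By the choice of $r$, $a_{r-1}\le1$.

*Step 4: prediction.* On the last block, Bayes' rule gives

$$-\log\Lambda_{r-1}=\sum_{\rm kept}\log\frac{p_\mu}{\bar p_i}(O_i).$$

Use $\sqrt x\ge1+\frac12\log x$ on kept observations and $\sqrt x\ge0$ on the others. This gives

$$\mathbb E\,\mathsf H^2(p_\mu,\bar p_i)\le\chi_{r-1}+\tfrac12\,\mathbb E\Big[\mathbf 1_{\rm kept}\log\frac{p_\mu}{\bar p_i}(O_i)\Big].$$

Sum over the block. By the convexity of $\mathsf H^2$, identity (9) and Steps 1 to 3,

$$N\,\mathbb E\,\mathsf H^2(p_\mu,\bar p)\le2rD+\frac D4\big(1+\log(1+22r^2)\big)\le CrD.$$

Since $N\ge n/(2r)$, Lemma D.1 gives the result. ∎

## B (LDA + MCAR) Proofs of Section 3.3

### B.1 Proof of Theorem 3.5

*Estimation error.* Let $S=\sum_iQ(O_i)$, and let $O$ be the test observation. Under MCAR, the $\varepsilon(O_i)$ are independent standard Gaussian vectors given all labels and patterns. If $\tau(Q(O),S)<\infty$, then

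$$A(O)(\widetilde\mu-\mu)=A(O)S^+\sum_iA(O_i)^\top\varepsilon(O_i).$$

The conditional mean squared norm of this vector is $\tau(Q(O),S)$. By Jensen's inequality and Lemma D.2,

$$\mathbb E\big[1\wedge\|A(O)(\widetilde\mu-\mu)\|^2\big]\le\frac{4d}{n+1}.$$

Let $e_m=\max_y\|\Sigma_{\mathrm{obs}(m)}^{-1/2}(\widetilde\mu_y-\mu_y)_{\mathrm{obs}(m)}\|$. Since $Y$ is uniform and independent of $M$,

$$\mathbb E[1\wedge e_M^2]\le\frac{8d}{n+1}.\tag{10}$$

*Excess risk on one pattern.* Fix $m$, and let $\mathcal E_m$ be the excess risk given $M=m$. If $\Delta_m=0$, then $\mathcal E_m=0$.

Otherwise, write the whitened class means as $w\pm a$ and their estimates as $\widetilde w\pm\widetilde a$. Then $\Delta_m=2\|a\|$, and both $\|\widetilde a-a\|$ and $\|\widetilde w-w\|$ are at most $e_m$. Let $u=\widetilde a/\|\widetilde a\|$, with $u=0$ if $\widetilde a=0$, and let $t=\langle u,\widetilde w-w\rangle$. Then

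$$\mathcal E_m=\tfrac12\Phi(-\langle u,a\rangle+t)+\tfrac12\Phi(-\langle u,a\rangle-t)-\Phi(-\|a\|).$$

Since $0\le\Phi'\le2/5$ and $|\Phi''|\le1/4$,

$$\mathcal E_m\le\tfrac25\big(\|a\|-\langle u,a\rangle\big)+\Big(\frac{e_m}5\wedge\frac{e_m^2}8\Big).$$

We bound the first term in two ways. First, $\langle u,a\rangle\ge\|\widetilde a\|-e_m\ge\|a\|-2e_m$. Second, if $\widetilde a\ne0$,

$$\|a\|-\langle u,a\rangle=\frac{\|a\|}2\Big\|u-\frac a{\|a\|}\Big\|^2\le\frac{2e_m^2}{\|a\|}.$$

The final bound also holds if $\widetilde a=0$, since then $\|a\|\le e_m$. Together with $\mathcal E_m\le1$, these estimates give

$$\mathcal E_m\le1\wedge e_m\qquad\text{and}\qquad\mathcal E_m\le\frac{2(1\wedge e_m^2)}{1\wedge\Delta_m}.$$

The first claim follows from the first bound and (10). For the second claim, use the second bound when $\Delta_m\ge s$. When $0<\Delta_m<s$, use the first bound and Cauchy–Schwarz. ∎

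### B.2 Proof of Proposition 3.6

Let $u=(1,-1)^\top/\sqrt2$ and $X=\xi\,(1,1)^\top+\omega(Y+\zeta)u$, where $\omega>0$ and $\xi,\zeta$ are independent standard Gaussians. On the complete pattern, which has probability $1/4$, the Bayes risk is $\Phi(-1)$.

Let $\omega\to0$ with all the underlying variables fixed. Then $\omega^2\Sigma^{-1}\to uu^\top$ and $u^\top X\to0$. Also $u^\top\mu_y^{\rm cw}\to\beta_y$, where $\beta_y$ is a linear combination of the training variables $\xi_i$ of class $y$. So $\omega^2$ times the estimated discriminant on the complete pattern tends to $(\beta_{-1}^2-\beta_1^2)/2$. This limit does not depend on the test point.

With probability $1-2^{-n}\ge1/2$, some training point has exactly one observed coordinate. Its variable $\xi_i$ then has a nonzero coefficient in $\beta_{Y_i}$, so the limit is almost surely nonzero. On this event, the risk on the complete pattern tends to $1/2$. By Fatou's lemma,

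$$\liminf_{\omega\to0}\mathbb E\,\mathcal E(h_{\mu^{\rm cw}})\ge\tfrac18\big(\tfrac12-\Phi(-1)\big)>\tfrac1{25}.\qquad∎$$

### B.3 Proof of Corollary 3.7

Condition on the number $N_m$ of training points with pattern $m$. Theorem 3.5, applied to complete data in dimension $|\mathrm{obs}(m)|$, bounds the expected excess risk on this pattern by $1\wedge\sqrt{8|\mathrm{obs}(m)|/(N_m+1)}$. Since $N_m$ is binomial, $\mathbb E[1/(N_m+1)]\le1/((n+1)p_m)$. Apply Jensen's inequality, multiply by $p_m$ and sum. ∎

## C (Unknown covariance) Proofs of Section 3.4

### C.1 Proof of Theorem 3.8(i)

We may assume $d\le n$. Let $a=(\nu,\Gamma)$ consist of a pair of means and a positive definite covariance. Let $p_a$ be the corresponding density (2), and let $a^\star=(\mu,\Sigma)$. Put $K=dn^2$. For $o=(y,m,x)$, define

$$w_a(o)=\big\|\Gamma_{\mathrm{obs}(m)}^{-1/2}(x-\nu_{y,\mathrm{obs}(m)})\big\|^2,\qquad L_a(o)=\begin{cases}w_a(o)+\log\det\Gamma_{\mathrm{obs}(m)}&\text{if }w_a(o)<K,\\+\infty&\text{otherwise.}\end{cases}$$

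Define $\widehat a$ as in (3), over rational parameters, with the convention $\infty-\infty=0$. Let $\widehat h$ be the P-b-P LDA classifier with parameters $\widehat a$.

Set

$$\rho_a=\sqrt{p_a/p_{a^\star}}\,\mathbf 1_{w_a<K},\qquad f_a=\frac{\rho_a-1}{\rho_a+1},\qquad u_a=f_a^2,\qquad H_a^2=1-\mathbb E\rho_a.$$

Then $H_a\ge\mathsf H(p_{a^\star},p_a)$ and $\mathbb Ef_a\le-H_a^2/2$. Also $\mathbb Eu_a\le\mathbb E(\rho_a-1)^2\le2H_a^2$. So Lemma A.1 applies.

By (4) and Markov's inequality, with probability at least $1-1/n$ we have $w_{a^\star}(O_i)<K$ for all $i$. On this event, $T(a^\star,a)=\sum_if_a(O_i)$ and the losses $L_a(O_i)$ are continuous at $a^\star$. So (5) holds as in Section A.3.

It remains to bound $W$. Fix the sample, let $m_i$ be the pattern of $O_i$, and put $c_i=w_{a^\star}(O_i)+\log\det\Sigma_{\mathrm{obs}(m_i)}$. For each $i$, compare

- $w_a(O_i)$ with the multiples of $1/n$ in $[0,K]$;
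- $\log\det\Gamma_{\mathrm{obs}(m_i)}-c_i$ with the multiples of $1/n$ in $[-K-8n,\,8n]$.

These comparisons determine $f_a(O_i)$ to within $1/n$. Indeed, $f_a(O_i)=-1$ if $w_a(O_i)\ge K$. Otherwise,

$$f_a(O_i)=\tanh\big((c_i-w_a(O_i)-\log\det\Gamma_{\mathrm{obs}(m_i)})/8\big).$$

The argument is then either known to within $1/n$, or has a known sign and absolute value at least $n$.

Each comparison is the sign of a polynomial of degree at most $d+1$ in at most $3d^2$ parameters. There are at most $20dn^4$ comparisons. By Lemma D.3, they define at most $n^{Cd^2}$ cells. Replacing $a$ by a representative of its cell changes the sum defining $W$ by at most $3$. Since $F_a^2\le4u_a$, each representative satisfies

$$\mathbb E_\sigma\exp\Big(\frac b2\sum_i\big(\sigma_iF_a(O_i)-bu_a(O_i)\big)\Big)\le1.$$

Summing over representatives and using Jensen's inequality gives $\mathbb EW_+\le Cd^2\log n$. Lemma A.1 with $\psi(x)=x_+$ and Lemma D.1 now give $\mathbb E\,\mathcal E(\widehat h)\le1/n+Cd\sqrt{(\log n)/n}$. ∎

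### C.2 Proof of Theorem 3.8(ii)

*Constants.* Let $\zeta\sim\mathcal N(0,1)$. For all real $x$, we have $|1+x|^{1/2}\le1+x/2-x^2/8+C|x|^3$. So we can fix a small $\gamma\in(0,1)$, and then $\rho_0,\lambda\in(0,1)$, all universal, such that

$$\mathbb E|1+\alpha\zeta|^{1/2}+\sqrt{\rho_0}\le\lambda\qquad\text{for all }\alpha\in[\gamma/2,\gamma].\tag{11}$$

Put $k=\lfloor d/3\rfloor$, $s=\frac18(1\wedge k/\sqrt n)$ and $\epsilon=s/32$. Let $J$ and $N$ be the least integers with $2^{-J}\le\gamma\epsilon$ and $\lambda^N\le\sqrt\epsilon/4$. Both are at most $C\log n$, so the assumption on $d$ ensures $2k+JN\le d$.

*The model.* The parameters are $\beta_1,\dots,\beta_k\in\mathbb R^k$. The input has three groups of coordinates:

$$\xi\sim\mathcal N(0,I_k),\qquad Z_l=\frac Y2+\beta_l^\top\xi+\zeta_l,\qquad V_{j,t}=\frac{4^{-j}Y}2+2^{-j}\zeta_{j,t},$$

for $l\in[k]$, $j\in[J]$ and $t\in[N]$. The noises $\zeta_l,\zeta_{j,t}$ are standard Gaussian, and they, $\xi$ and $Y$ are independent. Any remaining coordinates are independent standard Gaussians that are never revealed. Assumption 1 holds, and only $\Sigma$ depends on $\beta$.

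*The mechanism.* Draw $U$ uniformly in $[k]$, reveal $\xi$ and $Z_U$, and set $\Theta_0=Z_U$. As long as $t<N$ and $\epsilon<|\Theta_t|\le\rho_0$, do the following:

- choose $j\in[J]$ with $2^{-j}\le\gamma|\Theta_t|<2^{1-j}$;
- reveal $V_{j,t+1}$ and set $\Theta_{t+1}=\Theta_t+V_{j,t+1}$.

Let $t^\star$ be the time at which this stops. Each decision uses only values already revealed, so the mechanism is MAR. It does not depend on $\beta$. By (2), the Bayes log-odds equal $\Theta_{t^\star}-B$, where $B=\beta_U^\top\xi$.

*Step 1: the mechanism often stops near zero.* Work under $\beta=0$. On $\{t<t^\star\}$, inequality (11) and the subadditivity of the square root give

$$\mathbb E\big[|\Theta_{t+1}|^{1/2}\mid Y,\Theta_0,\dots,\Theta_t\big]\le\lambda|\Theta_t|^{1/2}.$$

So $\lambda^{-(t\wedge t^\star)}|\Theta_{t\wedge t^\star}|^{1/2}$ is a supermartingale. Condition on $|\Theta_0|\le\rho_0/16$, an event of probability at least $c$. Markov's inequality then gives

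$$\mathbb P(|\Theta_{t^\star}|>\rho_0)\le\tfrac14,\qquad \mathbb P(t^\star=N,\ |\Theta_{t^\star}|>\epsilon)\le\lambda^N/\sqrt\epsilon\le\tfrac14.$$

Hence the event $G=\{|Z_U|\le1,\ |\Theta_{t^\star}|\le\epsilon\}$ has $\mathbb P_0(G)\ge c$. Under $\beta=0$, the pair $(\mathbf 1_G,U)$ is independent of $\xi$.

*Step 2: reduction to guessing the sign of $B$.* The excess risk under $\beta$ is

$$\mathcal E_\beta(h)=\mathbb E_\beta\Big[\tanh\Big(\frac{|\Theta_{t^\star}-B|}2\Big)\mathbf 1\{h\ne\mathrm{sign}(\Theta_{t^\star}-B)\}\Big].$$

Consider the event $G\cap\{2\epsilon\le|B|\le1\}$. On it, the Bayes prediction is $-\mathrm{sign}(B)$ and the hyperbolic tangent is at least $|B|/5$. The likelihood ratio of $\beta$ to $0$ is $\exp(B(Z_U-Y/2)-B^2/2)\ge e^{-2}$ there. Thus

$$\mathcal E_\beta(h)\ge\frac{e^{-2}}5\,\mathbb E_0\big[\mathbf 1_G\,|B|\,\mathbf 1\{2\epsilon\le|B|\le1\}\,\mathbf 1\{h=\mathrm{sign}B\}\big].\tag{12}$$

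*Step 3: averaging over $\beta$.* Give the $\beta_l$ independent $\mathcal N(0,(s^2/k)I_k)$ priors. Draw the sample under $\beta$ and, as in (12), an independent test point under $0$.

The posterior of $\beta_l$ is Gaussian with precision $(k/s^2)I+\sum_{i:U_i=l}\xi_i\xi_i^\top$. The sum has expected trace $n$. As in Section A.4, the posterior mean therefore satisfies

$$\mathbb E\|\bar\beta_l\|^2\le s^4n/k^2\le s^2/64.$$

Condition on $G$ and $U$. This does not change the joint law of $\beta$, the sample and $\xi$. We then have

$$\mathbb E|B|\ge\frac{2s}\pi,\qquad \mathbb EB^2=s^2,\qquad |\mathbb E[B\widehat h]|\le\mathbb E|\bar\beta_U^\top\xi|\le\frac s8.$$

Now use $|B|\mathbf 1\{\widehat h=\mathrm{sign}B\}=(|B|+B\widehat h)/2$. The restriction to $2\epsilon\le|B|\le1$ costs at most $2\epsilon+\mathbb EB^2$. So the conditional expectation of the integrand in (12) is at least

$$\frac12\Big(\frac2\pi-\frac18\Big)s-2\epsilon-s^2\ge\frac s{15}.$$

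The prior average of $\mathbb E\,\mathcal E_\beta(\widehat h)$ is therefore at least $e^{-2}\,\mathbb P_0(G)\,s/75\ge c\,(1\wedge d/\sqrt n)$. ∎

## D Technical results

**Lemma D.1 (Plug-in bound).** *If $O$ has density $p$ and $h'$ is a Bayes classifier for a density $p'$, then $\mathcal E(h')\le2\sqrt2\,\mathsf H(p,p')$.*

*Proof.* Let $h$ be a Bayes classifier for $p$, and put $w=\mathbf 1_{h'\ne y}-\mathbf 1_{h\ne y}$. Then $|w|\le1$ and $\int wp'\le0$. So $\mathcal E(h')=\int wp\le\int|p-p'|$. By Cauchy–Schwarz, this is at most $2\sqrt2\,\mathsf H(p,p')$. ∎

The next lemma is the usual leave-one-out argument for leverage scores (Forster and Warmuth, 2002; Mourtada, 2022), written for matrices of any rank.

**Lemma D.2 (Leverage).** *For $S\succ0$ and $Q\succeq0$,*

$$1\wedge\mathrm{tr}(QS^{-1})\le2\,\mathrm{tr}\big(Q(S+Q)^{-1}\big).$$

*If $Q_0,\dots,Q_n$ are i.i.d. positive semi-definite $D\times D$ matrices, then*

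$$\mathbb E\Big[1\wedge\tau\Big(Q_0,\sum_{i=1}^nQ_i\Big)\Big]\le\frac{2D}{n+1}.$$

*Proof.* Let $\lambda_j$ be the eigenvalues of $S^{-1/2}QS^{-1/2}$, and let $t$ be their sum. Then

$$\mathrm{tr}\big(Q(S+Q)^{-1}\big)=\sum_j\frac{\lambda_j}{1+\lambda_j}\ge\frac t{1+t}\ge\frac{1\wedge t}2.$$

For $\gamma>0$, the $n+1$ variables $\mathrm{tr}\big(Q_i(\gamma I+\sum_{j=0}^nQ_j)^{-1}\big)$ are exchangeable and sum to at most $D$. So each has mean at most $D/(n+1)$. Apply the first claim with $S=\gamma I+\sum_{i=1}^nQ_i$, and let $\gamma\downarrow0$. ∎

We quote the last two results.

**Lemma D.3 (Warren's bound; Goldberg and Jerrum, 1995).** *If $N\ge k$, then $N$ real polynomials of degree at most $t$ in $k$ variables realize at most $(8etN/k)^k$ sign vectors in $\{-1,0,1\}^N$.*

**Lemma D.4 (Dudley's inequality; Vershynin, 2018, Theorem 8.1.6).** *Let $\mathcal F\subset\mathbb R^n$ be bounded and contain $0$, with Euclidean covering numbers $\mathcal N(\mathcal F,t)$. For every $x\ge0$, with probability at least $1-2e^{-x^2}$,*

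$$\sup_{f\in\mathcal F}\sum_i\sigma_if_i\le C\Big(\int_0^{\mathrm{diam}\,\mathcal F}\sqrt{\log\mathcal N(\mathcal F,t)}\,dt+x\,\mathrm{diam}\,\mathcal F\Big).$$
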